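\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MDS}{\operatorname{MDS}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\one}{\mathbf{1}}

\title{Field Size Bounds for Weak Higher Order MDS Codes\\ and Optimal Linear Perfect Hash Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(n,k)$-MDS code is weak-$\MDS(\ell)$ if the spans of any $\ell$ \emph{disjoint} sets of columns of its generator matrix intersect generically. It is very weak $\MDS(\ell)$ if this is required only of sets of size $k-k/\ell$, one from each part of a fixed equipartition. Brakensiek, Gopi and Makam showed that for $\ell=k$ both properties force $q=\Omega_k(n^{k-1})$. The exponential lower bound proved later for $\MDS(3)$ codes needs overlapping sets and applies to neither property.

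We prove that a weak-$\MDS(3)$ code with $n\ge 2k$ over a field of size $q=p^e$ has $e(p-1)\ge k$. In fixed characteristic and at constant rate at most $1/2$, the optimal field size is therefore $2^{\Theta(n)}$. We extend the argument to optimal linear perfect hash families for $t$-subsets of $\F_q^d$, where $t\ge3$ and $d\ge2$. These require $e(p-1)\ge (t-2)(d-1)+1$, which in fixed characteristic matches the 1998 existence bound of Blackburn and Wild up to a factor $O(\log t)$ in the exponent. In every characteristic they require $q\ge 2^{\lfloor t/4\rfloor}$. The same bounds hold for $(t,n,1,d)$-tensor codes with $n\ge d(t-1)$ that correct all correctable patterns with at most two erasures per column. In the other direction, we construct very weak $\MDS(k)$ codes of dimension $k$ over fields of size $O_k(n^{k-1})$ for every $k\ge3$. This is optimal, and was known only for $k=3$.
\end{abstract}

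\section{Introduction}

An $(m,n,1,b)$-tensor code stores an $m\times n$ array in which every column sums to zero and every row lies in a fixed code $C_\row$ with $b$ parity checks. An erasure pattern is \emph{correctable} if some code of this shape corrects it, and the code is \emph{maximally recoverable} (MR) if it corrects all correctable patterns \cite{GHKSWY}. Since the field size governs the cost of encoding and repair, one wants to know how small it can be.

Brakensiek, Gopi and Makam \cite{BGM22} showed that such a code is MR exactly when $C_\row$ is a higher order MDS code of order $m$, or $\MDS(m)$ code. This means that the spans of any $m$ sets of columns of its generator matrix intersect in the same dimension as for a generic matrix. Their field size lower bound uses only a small part of this property, and they isolated that part in two definitions. For a matrix $V$ with columns $V_1,\dots,V_n$, let $V_A$ be the span of $\{V_i:i\in A\}$.

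\begin{definition}[{\cite[Section 3.3 and Appendix C.2]{BGM22}}]\label{def:weak}
Let $V$ be a generator matrix of an $(n,k)$-MDS code.
\begin{enumerate}
\item The code is \emph{weak-$\MDS(\ell)$} if $V_{A_1}\cap\dots\cap V_{A_\ell}=0$ for all pairwise disjoint $A_1,\dots,A_\ell\subset[n]$ with $|A_i|\le k$ and $\sum_i|A_i|\le(\ell-1)k$.
\item Suppose $\ell$ divides $k$ and $n$, and $n\ge\ell k$. The code is \emph{very weak $\MDS(\ell)$} if there is a partition $[n]=I_1\sqcup\dots\sqcup I_\ell$ into equal parts such that $V_{A_1}\cap\dots\cap V_{A_\ell}=0$ whenever $A_i\subset I_i$ and $|A_i|=k-k/\ell$ for all $i$.
\end{enumerate}
\end{definition}

We make the MDS property part of both definitions. The lower bound in \cite{BGM22} uses it, and without it the zero matrix would qualify.

Disjoint sets are the typical case: when $n$ is much larger than $(\ell k)^2$, almost every family of $\ell$ sets of size at most $k$ is disjoint. For tensor codes, the analogous patterns have at most two erasures in each column. We call them \emph{light}. This paper studies two questions.

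\begin{question}\label{q:weak}
Do exponentially large fields remain necessary if only disjoint sets, or only light patterns, have to behave generically?
\end{question}

\begin{question}\label{q:veryweak}
Is the lower bound of \cite{BGM22} the best that follows from the very weak property?
\end{question}

The first question is closely tied to an older problem about hashing.

\begin{definition}[\cite{BW98}]\label{def:phf}
Let $d\ge2$ and $3\le t\le q^d$. Linear functionals $\phi_1,\dots,\phi_n$ on $\F_q^d$ form a \emph{linear $(q^d,q,t)$-perfect hash family} if for every $t$-subset of $\F_q^d$ some $\phi_i$ is injective on it. Such a family has $n\ge d(t-1)$, and it is \emph{optimal} if $n=d(t-1)$.
\end{definition}

\subsection{Previous work}

\paragraph{Lower bounds:} A second moment argument shows that $(n,k)$-weak-$\MDS(k)$ codes need $q=\Omega_k(n^{k-1})$ \cite[Lemma 4.1]{BGM22}, and it needs only the very weak property. For a fixed order $\ell$ the exponent obtained in \cite{BGM22} is at most $\ell-1$. Brakensiek, Dhar and Gopi \cite{BDG24} proved that $\MDS(3)$ codes need $q\ge\binom{n-2}{k-1}-1$, which is exponential at constant rate. They color each $(k-1)$-set by the point where its span meets a fixed line, and find two sets of the same color. These two sets may overlap, and the pigeonhole principle cannot prevent this: coloring each set by its least element uses fewer than $n$ colors and separates all disjoint pairs. So their argument gives no exponential bound for weak-$\MDS(3)$ codes. See \cite{BG26} for a survey.

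\paragraph{Constructions:} A random code satisfies either part of Definition~\ref{def:weak} once $q\gg_{k,\ell} n^{k(\ell-1)}$. For very weak codes, the exponent $k$ can be obtained from linearized Reed--Solomon codes \cite{Mar18}. A very weak construction meeting the lower bound was known only for $k=\ell=3$ \cite[Appendix C.2]{BGM22}. For the full $\MDS(3)$ property in dimension three, the best constructions have $q=O(n^3)$ \cite{BDG24,FNS26}.

\paragraph{Linear perfect hash families:} Blackburn and Wild \cite{BW98} showed that optimal families exist when $q\ge\binom t2^{d(t-1)}$. Smaller fields have been handled for particular small values of $d$ and $t$ \cite{BJ05,BJ06}. The published necessary conditions on $q$ that we know of are polynomial in $d$ and $t$; see \cite{BW98} and the discussion in \cite{DD25}. The work closest to ours in method is \cite{PZ22,BDGP24,DD25}. It bounds the rate of linear hash codes by starting from a codeword of low weight and applying the hyperplane covering theorems of Jamison and Bruen over $\F_q$. In those bounds $q-1$ plays the role that $e(p-1)$ plays in ours.

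\subsection{Our Contributions}

Throughout, $q=p^e$ with $p$ prime. Our first result answers Question~\ref{q:weak} for disjoint sets in fixed characteristic.

\begin{theorem}\label{thm:weak}
Let $\ell\ge3$, $k\ge2$ and $n\ge(\ell-1)k$. If an $(n,k)$-weak-$\MDS(\ell)$ code exists over $\F_q$, then $e(p-1)\ge k$. Such a code exists whenever $q>n(\ell+1)^n$.
\end{theorem}

In characteristic two the lower bound is $q\ge 2^k$. For fixed $p$, fixed $\ell$ and constant rate at most $1/(\ell-1)$, the optimal field size is $2^{\Theta(n)}$. The lower bound says nothing when $p>k$, and it does not grow with $n$.

The next theorem is our main lower bound. Its exponent is the product of the two parameters.

\begin{theorem}\label{thm:phf}
If an optimal linear $(q^d,q,t)$-perfect hash family exists, with $d\ge2$ and $t\ge3$, then
\[
e(p-1)\ \ge\ (t-2)(d-1)+1\qquad\text{and}\qquad q\ \ge\ 2^{\lfloor t/4\rfloor}.
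\]
\end{theorem}

For fixed $p$, the smallest admissible field thus lies between $2^{\Omega(td)}$ and $2^{O(td\log t)}$. For fixed $p$ and $t$ it has size $2^{\Theta(d)}$. The second inequality rules out fields of size polynomial in $t$ in every characteristic. The same bounds hold for tensor codes, even if only light patterns have to be corrected.

\begin{theorem}\label{thm:light}
Let $m\ge3$, $b\ge2$ and $n\ge b(m-1)$. If an $(m,n,1,b)$-tensor code over $\F_q$ corrects every correctable light pattern, then
\[
e(p-1)\ \ge\ (m-2)(b-1)+1\qquad\text{and}\qquad q\ \ge\ 2^{\lfloor m/4\rfloor}.
\]
Such a code exists whenever $q>nm^{2n}$.
\end{theorem}

For fixed $p$ and $n=O(bm)$, these bounds also agree up to a factor $O(\log m)$ in the exponent. Finally, we answer Question~\ref{q:veryweak}.

\begin{theorem}\label{thm:veryweak}
Let $\ell\ge3$ divide $k$ and $n$, with $n\ge\ell k$. For every prime $p$ there is an $(n,k)$ very weak $\MDS(\ell)$ code over a field of characteristic $p$ and size at most $(5p^2n)^{k-k/\ell}$. For every $k\ge3$, the optimal field size of $(n,k)$ very weak $\MDS(k)$ codes is $\Theta_k(n^{k-1})$.
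\end{theorem}

So the hypothesis used in the proof of \cite[Lemma 4.1]{BGM22} cannot yield a larger exponent for any $k$.

\subsection{Proof Overview}

\paragraph{Lower bound for disjoint sets.} Take a linear relation among $k+1$ columns and split its terms into two parts. The sum of either part lies in the spans of both parts, and the parts are disjoint by construction. Whether this sum also lies in a third, fixed hyperplane is a zero-sum question in the additive group of $\F_q$. Olson's theorem supplies a zero sum as soon as $k>e(p-1)$.

\paragraph{Chains.} For hash families we start from two points $0$ and $x$ and add $t-2$ further points. Each new point copies one hash value from its predecessor and chooses each of its other $d-1$ values from $0$ or from $x$. One further hash value is left over, and it imposes a single equation, linear in about $td$ binary choices. The points found may coincide, so the main step is to show that every nontrivial solution still has too many collisions. In large characteristic we use the three points $0,x,-x$ and replace Olson's theorem by the pigeonhole principle. The extra point costs $d$ collisions, which we recover from four chains with wider links.

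\paragraph{Construction.} We take a Cauchy matrix over a field of size $O(n)$ and multiply a block staircase of its entries by $\theta^{-1}$, where $\theta$ has degree $r=k-k/\ell$. Each relevant determinant is a nonzero polynomial of degree at most $r$ in $\theta$ or $\theta^{-1}$. If it vanishes, its first and last coefficients determine the norm of $\theta$. Both coefficients factor completely, so we can exclude this by a coset trick as in \cite{GGY20,BGM22}. The norm is used in a similar way for cubic extensions in \cite{FNS26}.

\subsection{Open Questions}

We do not know whether optimal linear perfect hash families with $t=3$ need exponentially large \emph{prime} fields. The same question is open for weak-$\MDS(3)$ codes of constant rate. In fixed characteristic, the factor $\log t$ in the exponent remains to be settled. For constant $k>\ell$ we do not know the exponent of $n$ for either property in Definition~\ref{def:weak}. Our results do not decide the conjecture of \cite{BGM22} that $(n,3)$-$\MDS(3)$ codes exist over fields of size $O(n^2)$.

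\subsection*{Organization}

Section~\ref{sec:prelim} collects the tools we use. Section~\ref{sec:weak} proves Theorem~\ref{thm:weak}. Section~\ref{sec:phf} proves Theorems~\ref{thm:phf} and~\ref{thm:light}. Section~\ref{sec:construction} proves Theorem~\ref{thm:veryweak}.

\section{Preliminaries}\label{sec:prelim}

A $k\times n$ matrix generates an MDS code if any $k$ of its columns are independent. We use the standard fact that a nonzero polynomial of degree less than $q$ is nonzero at some point over $\F_q$. We also use two classical theorems.

\begin{theorem}[Olson \cite{Ols69}]\label{thm:olson}
Every sequence of more than $r(p-1)$ elements of $(\Z/p\Z)^r$ has a nonempty subsequence with sum zero.
\end{theorem}

\begin{theorem}[Nash-Williams \cite{NW64}]\label{thm:nw}
If every nonempty vertex set $Y$ of a multigraph spans at most $b(|Y|-1)$ edges, then its edges can be partitioned into $b$ forests.
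\end{theorem}

For a tensor code, let $h_1,\dots,h_n\in\F_q^b$ be the columns of a parity check matrix of $C_\row$, and let $\one_1,\dots,\one_m$ be the standard basis of $\F_q^m$. A code corrects a pattern if no nonzero codeword is supported on it. Correctability always refers to codes in the characteristic under discussion. A single erasure in a column is repaired by the column check, so for light patterns it suffices to consider columns with zero or two erasures.

\begin{proposition}\label{prop:light}
Suppose $E$ consists of the cells $(u_j,j)$ and $(v_j,j)$ for $j\in J$, where $u_j\ne v_j$. The code corrects $E$ iff the vectors $(\one_{u_j}-\one_{v_j})\otimes h_j$, $j\in J$, are linearly independent.
\end{proposition}
\begin{proof}
An array supported on $E$ with zero column sums has $j$th column $\omega_j(\one_{u_j}-\one_{v_j})$ for some scalars $\omega_j$. Its rows lie in $C_\row$ iff $\sum_j\omega_j(\one_{u_j}-\one_{v_j})\otimes h_j=0$.
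\end{proof}

\section{Field size of weak-$\MDS(\ell)$ codes}\label{sec:weak}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
\textbf{Lower bound.} Choose disjoint sets $A,Z,A_4,\dots,A_\ell\subset[n]$ with $|A|=k-1$, $|Z|=k+1$ and $|A_i|=k$. Their total size is $(\ell-1)k$. By the MDS property, $V_{A_i}=\F_q^k$ for $i\ge4$, the space $V_A$ is the kernel of a linear functional $\nu$, and there is a relation
\[
\sum_{i\in Z}\gamma_iV_i=0\qquad\text{with all }\gamma_i\ne0 .
\]
Suppose $k>e(p-1)$. Apply Theorem~\ref{thm:olson} to any $k$ of the elements $\nu(\gamma_iV_i)$ of $\F_q\cong(\Z/p\Z)^e$. We get a nonempty proper subset $S\subset Z$ such that
\[
z=\sum_{i\in S}\gamma_iV_i=-\sum_{i\in Z\setminus S}\gamma_iV_i
\]
satisfies $\nu(z)=0$. Since $1\le|S|\le k$, we have $z\ne0$. But $z$ lies in the spans of all of the $\ell$ disjoint sets $A,S,Z\setminus S,A_4,\dots,A_\ell$, a contradiction.

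\textbf{Upper bound.} Fix sets $A_1,\dots,A_\ell$ as in Definition~\ref{def:weak}(1), and let $G_i$ be the submatrix of $V$ on the columns $A_i$. The map
\[
(y_1,\dots,y_\ell)\mapsto(G_1y_1-G_iy_i)_{i=2}^{\ell}
\]
is injective iff each $G_i$ has independent columns and $\bigcap_iV_{A_i}=0$. This holds for some $V$. Indeed, the sets are disjoint and $\sum_i(k-|A_i|)\ge k$, so we can fill each $G_i$ with distinct standard basis vectors in such a way that no basis vector occurs in every $G_i$. Hence some maximal minor of the map is a nonzero polynomial of degree at most $n$ in the entries of $V$. There are at most $(\ell+1)^n$ families, so for $q>n(\ell+1)^n$ some $V$ makes all these minors nonzero. This $V$ is MDS, because every $k$-set occurs as $A_1$ in some family.
\end{proof}

\section{Lower bounds for perfect hash families and light patterns}\label{sec:phf}

Fix $d\ge2$, $t\ge3$ and linear functionals $\phi_1,\dots,\phi_n$ on $\F_q^d$. We write $x[i]=\phi_i(x)$ and call $i$ a coordinate. A set $X\subset\F_q^d$ \emph{collides} at $i$ if two distinct members of $X$ have the same value there. Let $\sep(X)$ be the set of coordinates where $X$ does not collide. Enlarging $X$ can only shrink $\sep(X)$. Both of our applications lead to the following condition:
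\begin{equation}\label{eq:star}
|\sep(X)|>d\,(t-|X|)\qquad\text{for all }X\subset\F_q^d\text{ with }2\le|X|\le t.
\end{equation}

\subsection{Reductions to condition (\ref{eq:star})}

The first reduction is a version of a standard argument \cite{BBDK97,BW98}.

\begin{lemma}\label{lem:phf-star}
Every linear $(q^d,q,t)$-perfect hash family satisfies (\ref{eq:star}).
\end{lemma}
\begin{proof}
We use downward induction on $|X|$. The case $|X|=t$ is the definition. Let $2\le|X|<t$. Since $X$ extends to a $t$-set, $\sep(X)$ is nonempty. Choose $I\subset\sep(X)$ of size $\min\{d,|\sep(X)|\}$, and distinct $x_1,x_2\in X$.

We find $y\notin X$ that agrees with a member of $X$ at every coordinate of $I$. If some $z\ne0$ vanishes on $I$, take $y=x_1+z$. Otherwise the $\phi_i$ with $i\in I$ form a basis of the dual space, and we take $y$ to agree with $x_1$ at one coordinate of $I$ and with $x_2$ at the other $d-1$. In both cases $y\notin X$, because the members of $X$ are pairwise distinct at each coordinate of $I$.

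Now $\sep(X\cup\{y\})\subset\sep(X)\setminus I$. By induction the left side has more than $d(t-|X|-1)\ge0$ elements. So $|I|=d$ and $|\sep(X)|>d(t-|X|)$.
\end{proof}

\begin{lemma}\label{lem:light-star}
Suppose an $(m,n,1,b)$-tensor code with $n\ge b(m-1)$ corrects every correctable light pattern. Then the functionals $\phi_j(x)=\langle x,h_j\rangle$, $1\le j\le b(m-1)$, satisfy (\ref{eq:star}) with $d=b$ and $t=m$.
\end{lemma}
\begin{proof}
If $X$ violates (\ref{eq:star}), it collides at $b(|X|-1)$ or more coordinates. For each such coordinate $j$, draw one edge $\{u_j,v_j\}$ between two distinct members of $X$ that agree at $j$. Let $Y\subset X$ be minimal among the sets with $|Y|\ge2$ that span at least $b(|Y|-1)$ edges. Keep a set $J$ of exactly $b(|Y|-1)$ edges inside $Y$. By minimality and Theorem~\ref{thm:nw}, $J$ splits into $b$ forests, and by counting edges each is a spanning tree of $Y$.

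Identify $Y$ with a set of rows, and let $E$ be the light pattern with cells $(u_j,j)$ and $(v_j,j)$ for $j\in J$. Let $Q\subset\F_q^Y$ be the space of vectors with zero sum. The vectors of Proposition~\ref{prop:light} lie in $Q\otimes\F_q^b$, which has dimension $|J|$.

If we replace $h_j$ by the $i$th standard basis vector for every edge $j$ of the $i$th tree, these vectors form a basis. So $E$ is correctable. For the given code, consider the functional
\[
z\otimes h\ \mapsto\ \sum_{y\in Y}z_y\langle y,h\rangle .
\]
It is nonzero on $Q\otimes\F_q^b$ because $Y$ contains two distinct points. It vanishes on every $(\one_{u_j}-\one_{v_j})\otimes h_j$. So these vectors are dependent and the code does not correct $E$, a contradiction.
\end{proof}

\subsection{Chains}

Fix a nonzero $x\in\F_q^d$ and let $W=\{i:x[i]\ne0\}=\sep(\{0,x\})$.

\begin{definition}
Let $T\ge1$ and $1\le\lambda\le d$. A \emph{chain} of length $T$ and width $\lambda$ consists of
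\begin{itemize}
\item disjoint \emph{blocks} $B_1,\dots,B_T\subset W$, with $|B_j|=d$ for $j<T$ and $|B_T|=d+\lambda$, and
\item \emph{links} $L_j\subset B_j$, with $L_1=\emptyset$ and $|L_j|=\lambda$ for $j\ge2$.
\end{itemize}
Let $X_0$ be $\{0,x\}$ or $\{0,x,-x\}$. A \emph{solution over $X_0$} is a tuple $(y_1,\dots,y_T)$ of vectors in $\F_q^d$ such that, for every $j$,
\[
y_j[i]=y_{j-1}[i]\quad\text{for }i\in L_j,\qquad\quad y_j[i]\in\{z[i]:z\in X_0\}\quad\text{for }i\in B_j\setminus L_j .
\]
The solution is \emph{trivial} if $y_1=\dots=y_T\in X_0$.
\end{definition}

Write $B=\bigcup_jB_j$ and $U=B\setminus\bigcup_jL_j$. Then
\[
|B|=Td+\lambda,\qquad |U|=T(d-\lambda)+2\lambda .
\]
Linear algebra alone produces $d$ collisions for each point added to a set. The next lemma shows that a nontrivial solution produces $\lambda$ more, however its points coincide.

\begin{lemma}\label{lem:surplus}
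Let $(y_1,\dots,y_T)$ be a nontrivial solution over $X_0$, and let $Y=\{y_1,\dots,y_T\}\setminus X_0$. Then $X_0\cup Y$ collides at $d|Y|+\lambda$ or more coordinates of $B$.
\end{lemma}
\begin{proof}
Call $j$ \emph{new} if $y_j\notin X_0\cup\{y_1,\dots,y_{j-1}\}$. There are exactly $|Y|$ new indices. If $j$ is new, then at every coordinate of $B_j$ the point $y_j$ agrees with a different point, namely $y_{j-1}$ or a member of $X_0$. This gives $d$ collisions for each new index. We find $\lambda$ more in each of three cases.

\textbf{Case 1: $T$ is new.} The block $B_T$ has $d+\lambda$ coordinates, of which we have counted only $d$.

\textbf{Case 2: $T$ is not new and $y_T\notin X_0$.} At every coordinate of $B_T\setminus L_T$, the point $y_T$ agrees with a member of $X_0$. There are at least $d\ge\lambda$ such coordinates, and none has been counted.

\textbf{Case 3: $y_T\in X_0$.} Since the solution is nontrivial, there is a largest $j\ge2$ with $y_{j-1}\ne y_j$. Then $y_j=y_T\in X_0$, so $j$ is not new. The distinct points $y_{j-1}$ and $y_j$ agree on $L_j$, which has not been counted.
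\end{proof}

\begin{lemma}\label{lem:solve}
Consider a chain of width $\lambda$.
\begin{enumerate}
\item If $|U|-1>\lambda e(p-1)$, it has a nontrivial solution over $\{0,x\}$.
\item If $2^{|U|-1}>q^\lambda$, it has a nontrivial solution over $\{0,x,-x\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define a linear map $\Phi:(\F_q^d)^T\to\F_q^B$ by
\[
\Phi(y)_i=\begin{cases}y_j[i]-y_{j-1}[i]&\text{if }i\in L_j,\\ y_j[i]&\text{if }i\in B_j\setminus L_j.\end{cases}
\]
Fix $i_0\in U$ and put $U'=U\setminus\{i_0\}$. For $\eta\in\{0,\pm1\}^{U'}$, let $x_\eta\in\F_q^B$ have entry $\eta_ix[i]$ at $i\in U'$ and zero elsewhere.

Suppose that $\Phi(y)=x_\eta$ and $(y,\eta)\ne(0,0)$. Then $y$ is a solution over $\{0,x,-x\}$, and over $\{0,x\}$ if $\eta\in\{0,1\}^{U'}$. We claim it is nontrivial. If all $y_j$ equal $z\in\{0,\pm x\}$, then $z[i_0]=0$, so $z=0$ because $i_0\in W$. Then $x_\eta=0$, and so $\eta=0$ because $U'\subset W$. This proves the claim, and it remains to find such a pair $(y,\eta)$.

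(1) If $\Phi$ is not injective, take a nonzero $y$ in its kernel and $\eta=0$. Otherwise the cokernel of $\Phi$ has dimension $\lambda$ over $\F_q$, so as a group it is $(\Z/p\Z)^{\lambda e}$. Apply Theorem~\ref{thm:olson} to the classes of the $|U|-1$ vectors $x_\eta$ with $\eta$ a standard basis vector. This gives a nonzero $\eta\in\{0,1\}^{U'}$ with $x_\eta$ in the image of $\Phi$.

(2) There are $q^{Td}2^{|U|-1}>q^{|B|}$ pairs $(y,\eta)$ with $\eta\in\{0,1\}^{U'}$. Two of them give the same value of $\Phi(y)-x_\eta$. Take their difference.
\end{proof}

\subsection{The lower bounds}

\begin{proposition}\label{prop:weight}
Assume (\ref{eq:star}), let $x\ne0$, and write $|W|=(t-2)d+\lambda$. Then $\lambda\ge1$ and
\[
\lambda\,\bigl(e(p-1)+t-4\bigr)\ \ge\ (t-2)d-1 .
\]
\end{proposition}
\begin{proof}
Condition (\ref{eq:star}) for $\{0,x\}$ gives $\lambda\ge1$. For a set of three points it gives $q\ge3$, so $e(p-1)\ge2$. The inequality is therefore clear if $\lambda>d$.

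Suppose $\lambda\le d$, and arrange all of $W$ into a chain of length $t-2$ and width $\lambda$. If this chain has a nontrivial solution over $\{0,x\}$, let $X=\{0,x\}\cup Y$ as in Lemma~\ref{lem:surplus}. Then $|X|=|Y|+2\le t$ and $\sep(X)\subset W$, so
\[
|\sep(X)|\le(t-2)d+\lambda-(d|Y|+\lambda)=d(t-|X|).
\]
This contradicts (\ref{eq:star}). By Lemma~\ref{lem:solve}(1) we must have $(t-2)(d-\lambda)+2\lambda-1\le\lambda e(p-1)$, which rearranges to the claim.
\end{proof}

\begin{proposition}\label{prop:main}
If (\ref{eq:star}) holds and $n=d(t-1)$, then $e(p-1)\ge(t-2)(d-1)+1$ and $q\ge2^{\lfloor t/4\rfloor}$.
\end{proposition}
\begin{proof}
Choose $x\ne0$ vanishing at $d-1$ coordinates. Then $|W|\le(t-2)d+1$, and (\ref{eq:star}) forces equality. Proposition~\ref{prop:weight} with $\lambda=1$ gives the first inequality.

For $p=2$ the first inequality implies the second. For $t<8$ the second is trivial. So let $p$ be odd and $t\ge8$, and suppose that $q<2^{\lfloor t/4\rfloor}$. Put
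\[
T=\lfloor t/4\rfloor-1,\qquad\lambda=\lfloor d/2\rfloor .
\]
Since $4(Td+\lambda)\le(t-2)d$, the set $W$ contains four disjoint chains of length $T$ and width $\lambda$. Each has
\[
|U|-1=T(d-\lambda)+2\lambda-1\ge\lambda(T+1),
\]
so $2^{|U|-1}>q^\lambda$. By Lemma~\ref{lem:solve}(2), each chain has a nontrivial solution over $X_0=\{0,x,-x\}$. Let $Y_1,\dots,Y_4$ be the corresponding sets from Lemma~\ref{lem:surplus}, and let $X=X_0\cup Y_1\cup\dots\cup Y_4$. Then $|X|\le3+4T\le t$ and $\sum_a|Y_a|\ge|X|-3$. The chains use disjoint coordinates, so their collisions add up:
\[
|\sep(X)|\le(t-2)d+1-d(|X|-3)-4\lambda=d(t-|X|)+(d+1-4\lambda).
\]
Since $4\lfloor d/2\rfloor\ge d+1$ for all $d\ge2$, this contradicts (\ref{eq:star}).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:phf} and~\ref{thm:light}]
The lower bounds follow from Proposition~\ref{prop:main} with Lemmas~\ref{lem:phf-star} and~\ref{lem:light-star}, respectively.

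For the existence statement in Theorem~\ref{thm:light}, note that at most $m^{2n}$ patterns have zero or two erasures in every column. By Proposition~\ref{prop:light}, each correctable one is corrected whenever a certain nonzero minor, of degree at most $n$ in the entries of the $h_j$, does not vanish. For $q>nm^{2n}$ some choice of the $h_j$ makes all these minors nonzero. These $h_j$ span $\F_q^b$, since the pattern that erases two rows in $b$ columns is correctable.
\end{proof}

\begin{remark}
Proposition~\ref{prop:weight} also applies to families that are not optimal. Taking $x$ with $d-1$ zero coordinates shows that every linear $(q^d,q,t)$-perfect hash family has
\[
n\ \ge\ d(t-1)-1+\frac{(t-2)d-1}{e(p-1)+t-4}.
\]
By a union bound over the $t$-sets containing $0$, random functionals succeed with positive probability once $q^{d(t-1)}\bigl(\binom t2/q\bigr)^n<1$. So for fixed $p$ and $t$, large $e$, and $d\to\infty$, the least possible $n$ is $d(t-1)(1+\Theta(1/e))$.
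\end{remark}

\section{Constructions of very weak $\MDS(\ell)$ codes}\label{sec:construction}

Let $\ell\ge3$, $k=\ell c$, $n=\ell s$ with $s\ge k$, and $r=k-c$. Split $[k]$ into consecutive intervals $J_1,\dots,J_\ell$ of size $c$, and put $J_{\ell+1}=J_1$. Define $\epsilon(i,j)=1$ if $j\in J_{i+1}\cup\dots\cup J_\ell$, and $\epsilon(i,j)=0$ otherwise. In particular $\epsilon(\ell,j)=0$ for all $j$. Let $K/F$ be an extension of finite fields of degree $r$, with norm $N$.

\subsection{Staircase determinants}

Let $M$ be a $k\times k$ matrix over $F$ in which each row $\rho$ has a label $i(\rho)\in[\ell]$. Define
\[
D(u)=\det\bigl(u^{\epsilon(i(\rho),j)}M_{\rho j}\bigr)_{\rho,j}=\sum_a D_au^a .
\]
Let $M^{i,h}$ be the submatrix of $M$ on the rows with label $i$ and the columns $J_h$.

\begin{lemma}\label{lem:staircase}
\begin{enumerate}
\item If every label occurs $c$ times, then
\[
D_0=\pm\prod_{i=1}^{\ell}\det M^{i,i}\qquad\text{and}\qquad D_r=\pm\prod_{i=1}^{\ell}\det M^{i,i+1}.
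\]
\item If $D\ne0$ and $D(\beta)=0$ for some $\beta$ with $K=F(\beta)$, then every label occurs $c$ times and
\[
N(\beta)=\pm\prod_{i=1}^{\ell}\frac{\det M^{i,i}}{\det M^{i,i+1}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The columns in $J_1$ do not involve $u$, so $\deg D\le r$. View the terms of the determinant as matchings of rows to columns. A matching contributes to $D_0$ iff it sends each row with label $i$ into $J_1\cup\dots\cup J_i$. It contributes to $D_r$ iff, for each $2\le h\le\ell$, it matches the columns of $J_h$ to rows with label less than $h$.

(1) Suppose every label occurs $c$ times. By induction on $i$, a matching of the first kind sends label $i$ onto $J_i$, and a matching of the second kind sends label $i$ onto $J_{i+1}$. This gives both formulas.

(2) Since $\beta$ has degree $r$, the polynomial $D$ is a nonzero scalar multiple of its minimal polynomial. Thus $D_r\ne0$ and $D_0=\pm N(\beta)D_r\ne0$, and matchings of both kinds exist. For $1\le h<\ell$, the first kind shows that at most $hc$ rows have label at most $h$. The second kind shows that at least $hc$ rows do. So every label occurs $c$ times, and part (1) applies.
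\end{proof}

\subsection{The code}

Let $P$ be the smallest even power of $p$ with $P\ge5n$, so that $P<5p^2n$. Take $F=\F_P$ and $K=\F_{P^r}$. Let $H\subset F^*$ be the subgroup of cubes if $p=2$, and of fourth powers if $p$ is odd. In the first case $P\equiv1\pmod 3$, and in the second $P\equiv1\pmod 8$. So $H$ has index $3$ or $4$, and $-1\in H$.

Choose distinct $\alpha_1,\dots,\alpha_k\in F$ and put $\pi_h(X)=\prod_{j\in J_h}(X-\alpha_j)$, so that $\pi_{\ell+1}=\pi_1$. From the remaining elements of $F$, form $\ell$ disjoint pools of size $4s$. By the pigeonhole principle, the $i$th pool contains a set $I_i$ of size $s$ on which
\[
\pi_i(x)/\pi_{i+1}(x)\in\kappa_iH
\]
for a single coset $\kappa_iH$. Let $\kappa=\kappa_1\cdots\kappa_\ell$. Choose $\theta$ with $K=F(\theta)$ and
\begin{equation}\label{eq:theta}
N(\theta)\notin\kappa^cH\cup\kappa^rH .
\end{equation}
Such a $\theta$ exists. The norm is a surjective homomorphism, so at least $(|K|-1)/3$ elements of $K^*$ satisfy (\ref{eq:theta}). Fewer than $2\sqrt{|K|}$ elements lie in proper subfields containing $F$, and $|K|\ge P^2\ge45^2$.

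The columns of the generator matrix $V$ are indexed by $I_1\sqcup\dots\sqcup I_\ell$. For $x\in I_i$ we set
\[
V_x=\left(\frac{\theta^{-\epsilon(i,j)}}{x-\alpha_j}\right)_{j=1}^k\in K^k .
\]
Below, $\Delta_h$ denotes the Vandermonde determinant of $(\alpha_j)_{j\in J_h}$.

\begin{lemma}\label{lem:mds}
$V$ generates an MDS code.
\end{lemma}
\begin{proof}
Take any $k$ columns, and let $A_i$ be the set of their indices in $I_i$. Let $M$ be the Cauchy matrix with entries $1/(x-\alpha_j)$, where row $x\in A_i$ has label $i$. The determinant of the chosen columns is $D(\theta^{-1})$. We have $D\ne0$, because $D(1)=\det M\ne0$.

Suppose $D(\theta^{-1})=0$. By Lemma~\ref{lem:staircase}(2), every $A_i$ has size $c$. Cauchy's formula gives
\[
\det M^{i,h}=\pm\frac{\Delta(A_i)\,\Delta_h}{\prod_{x\in A_i}\pi_h(x)},
\]
where $\Delta(A_i)$ is the Vandermonde determinant of $A_i$. All Vandermonde factors cancel in the product in Lemma~\ref{lem:staircase}(2), leaving
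\[
N(\theta)^{-1}=\pm\prod_{i=1}^{\ell}\prod_{x\in A_i}\frac{\pi_{i+1}(x)}{\pi_i(x)}\in\kappa^{-c}H .
\]
This contradicts (\ref{eq:theta}).
\end{proof}

\begin{lemma}\label{lem:transversal}
If $A_i\subset I_i$ and $|A_i|=r$ for all $i$, then $V_{A_1}\cap\dots\cap V_{A_\ell}=0$.
\end{lemma}
\begin{proof}
Let $f_i(X)=\prod_{x\in A_i}(X-x)$ and $\Pi=\pi_1\cdots\pi_\ell$. For $i\in[\ell]$ and $0\le a<c$, define
\[
\nu_{i,a}=\left(\theta^{\epsilon(i,j)}\,\frac{\alpha_j^af_i(\alpha_j)}{\Pi'(\alpha_j)}\right)_{j=1}^k .
\]
Since $X^af_i$ has degree less than $k$, its partial fraction expansion over $\Pi$ gives $\langle\nu_{i,a},V_x\rangle=x^af_i(x)/\Pi(x)$ for $x\in I_i$. Hence $\nu_{i,a}$ is orthogonal to $V_{A_i}$, and it suffices to show that these $k$ vectors are independent.

Up to the nonzero column factors $1/\Pi'(\alpha_j)$, their determinant is $D(\theta)$ for the matrix $M$ with entries $\alpha_j^af_i(\alpha_j)$, where row $(i,a)$ has label $i$. Here
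\[
\det M^{i,h}=\pm\Delta_h\prod_{j\in J_h}f_i(\alpha_j)=\pm\Delta_h\prod_{x\in A_i}\pi_h(x)\ne0 .
\]
So $D_0\ne0$ by Lemma~\ref{lem:staircase}(1). If $D(\theta)=0$, then Lemma~\ref{lem:staircase}(2) gives
\[
N(\theta)=\pm\prod_{i=1}^{\ell}\prod_{x\in A_i}\frac{\pi_i(x)}{\pi_{i+1}(x)}\in\kappa^rH,
\]
which contradicts (\ref{eq:theta}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:veryweak}]
By Lemmas~\ref{lem:mds} and~\ref{lem:transversal}, $V$ is very weak $\MDS(\ell)$ over a field of size $P^r<(5p^2n)^{k-k/\ell}$. For $\ell=k$ and $p=2$ this is at most $(20n)^{k-1}$.

The matching lower bound is the argument of \cite[Lemma 4.1]{BGM22}, which we repeat for completeness. In a very weak $\MDS(k)$ code of dimension $k$ over $\F_q$, the $(k-1)$-subsets of each part span $R=\binom{n/k}{k-1}$ distinct hyperplanes. For a uniformly random $z\in\F_q^k$, the events that $z$ lies in these hyperplanes are pairwise independent, each of probability $1/q$. By Chebyshev's inequality, $z$ avoids all $R$ of them with probability at most $(q-1)/R$. If $R>kq$, then
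\[
k\cdot\frac{q-1}{R}+q^{-k}<1,
\]
so some nonzero $z$ lies in a hyperplane from every part. This is excluded by the very weak property. Hence $q\ge R/k=\Omega_k(n^{k-1})$.
\end{proof}

\end{document}
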